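# Query Complexity of Winner Determination and Selection in the Single Crossing Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ voters rank $m$ candidates, the profile is single crossing in a known order, and any voter may be asked to compare two candidates at any time. Dey and Misra recover such a profile with $O(m^2\log n)$ queries. We study the cost of learning only the outcome.

For $k\le m/2$, $n\ge m^5$ and large $m$, the query complexity of finding a $k$-approval winner is $(m/k)\,h(k)\log n$ up to a factor $O(\log m)$, and up to a constant factor when $n\ge m^m$. Here $h(k)$ is the maximum number of halving pseudolines of $2k$ points, which lies between $\Omega(k^{1.227})$ and $O(k^{4/3})$. For $n\ge m^5$, a Bucklin winner costs $h(m)\log n$ queries up to a factor $O(\log^2m)$, and a Borda winner costs $\Theta(m^2\log n)$, as much as the whole profile.

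For $m=n$, we show that finding every voter's middle-ranked candidate takes $\Omega(n^{1.156})$ queries. Consequently, the row medians of an $n\times n$ totally monotone matrix cannot be found in near-linear time. All lower bounds hold for randomized algorithms.

## 1 Introduction

Preferences are usually collected in order to reach a decision, and a decision may need far less information than the preferences contain. For unrestricted preferences there is often no saving: under many common rules, naming the winner takes as much communication as sending every ranking [CS05].

Single crossing profiles look much more promising. Their voters can be lined up so that opinion on each pair of candidates changes at most once along the line. If this order is known, one binary search per pair reveals the profile [DM16]. With an odd number of voters, the Condorcet winner is the favourite of the middle voter, which $m-1$ queries reveal. One might therefore expect a simple rule to need about one binary search per candidate.

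We show that this fails already for $k$-approval with large $k$. The cost is governed by the pseudoline version of the $k$-set problem from discrete geometry. Table 1 summarizes the results.

| Task | Upper bound | Lower bound |
|---|---|---|
| $k$-approval winner, $k\le m/2$ | $O(\frac mk h(k)\log n\log m)$, and $O(\frac mk h(k)\log n)$ if $n\ge m^m$ (Theorem 1) | $\Omega(\frac mk h(k)\log n)$ (Theorem 2) |
| Bucklin winner | $O(h(m)\log n\log^2m)$ (Theorem 3) | $\Omega(h(m)\log n)$ (Theorem 3) |
| Borda winner | $O(m^2\log n)$ [DM16] | $\Omega(m^2\log n)$ (Theorem 4) |
| Every voter's middle candidate, $m=n$ | $O(n^{6/5}\operatorname{polylog}n)$ [Cha21] | $\Omega(n^{1.156})$ (Theorem 5) |

*Table 1: Known single crossing order and random access. The first three lower bounds assume $n\ge m^5$ and large $m$.*

### 1.1 Related Work

Conitzer [Con09] studied elicitation by comparisons for single peaked profiles, and Dey and Misra [DM16] for single crossing ones. In our setting, the latter leave a gap between $\Omega(m\log m+m\log n)$ and $O(m^2\log n)$ for the whole profile.

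The rank matrix of a single crossing profile is totally monotone, so work on matrix searching is also relevant. In an $n\times n$ matrix of this kind, row minima take linear time [AKMSW87], while sorting all rows takes $\Omega(n^2)$ comparisons [AA92]. Kravets and Park [KP91] studied the selection of the $k$th entry of every row. The closest work to our Theorem 5 is by Chan [Cha21]. When the rank may vary between rows, he gives nearly matching bounds of order $n^{4/3}$. For a common rank he gives a randomized $O(n^{6/5}\operatorname{polylog}n)$ algorithm. We know of no earlier $n^{1+\Omega(1)}$ lower bound for a common rank.

Tamaki and Tokuyama [TT03], extending T. K. Dey [Dey98], proved $h(k)=O(k^{4/3})$. The classical lower bound is $k\,2^{\Omega(\sqrt{\log k})}$ [KPP82, Tót01, Niv08], and a recent preprint [HP26] gives a polynomial one. **We do not claim that polynomial growth of $h(k)/k$ is new, or that we improve the exponent of [HP26].** We give a self-contained construction because Theorem 5 needs its grid structure. It takes the idea of doubling the swaps per candidate in each round from [KPP82, Tót01, Niv08]. Hiding information on lines through many grid points is a standard use of the Szemerédi–Trotter configuration.

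### 1.2 Contributions

Our first contribution ties winner determination to $h$ in both directions. The upper bound is a comparison-query analogue of tracing a level in an arrangement [EW86]. The lower bound shows that naming a single winner is as hard as locating every change of the level.

Our second contribution is the polynomial lower bound for selection with as many voters as candidates. A long level alone does not give this, since $n$ voters can exhibit only $n$ different top sets.

As a by-product, the Borda bound shows that the $O(m^2\log n)$ algorithm of [DM16] is optimal for $n\ge m^5$.

## 2 Preliminaries

We write $[\ell]=\{1,\dots,\ell\}$ and take logarithms to base 2.

**Single Crossing Domain.** A sequence of rankings is *single crossing* if each pair of candidates changes its relative order at most once. By inserting rankings, we may refine any such sequence so that every step swaps two adjacent candidates.

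Let $K(m,k)$ be the largest number of times the set of top $k$ candidates can change along a single crossing sequence on $m$ candidates, and put $h(k)=K(2k,k)$. In geometric terms, $K(m,k)$ counts the vertices between levels $k$ and $k+1$ in an arrangement of $m$ pseudolines.

Reversing all rankings gives $K(m,k)=K(m,m-k)$. Moving candidates to the top one by one gives $K(m,k)\ge m-k$, and hence $K(m,k)\ge m/2$, for $1\le k<m$. Adding fixed candidates at the top and bottom shows that $h$ is nondecreasing and that $K(m,k)\le h(m)$.

**Problem Formulation.** A $k$-approval winner appears among the top $k$ of the largest number of voters. A Borda winner maximizes the total number of candidates ranked below it. For Bucklin, take the least $k$ for which some candidate is in the top $k$ of a strict majority. The winners are those candidates, or, in the usual refinement, those among them with the highest $k$-approval score. Our bounds cover both versions. An algorithm may return any winner.

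**Model of Input.** The profile is single crossing in the known order $1,\dots,n$, with $n\ge2$. A query asks any one voter to compare two candidates. Our algorithms are deterministic and run in polynomial time. Our lower bounds concern the worst-case number of queries of algorithms with error probability at most $1/3$, and assume that $m$ exceeds an absolute constant.

## 3 Results

### 3.1 Results: Winner Determination

We first express $K$ through $h$. For straight lines, a relation of this kind appears in [AACS98].

**Lemma 1.** *For $b\ge2$,*
$$K(m,k)\le\bigl(1+400\,m(k+b)/b^2\bigr)\,h(b).$$
*In particular, $K(m,k)=O(\frac mk h(k))$, and $h(Ck)=O(h(k))$ for every fixed integer $C$.*

*Proof.* Take a single crossing sequence of adjacent swaps. Cut it greedily into maximal phases in which at most $b$ distinct candidates enter or leave the top $k$. Let $B$ be the set of these candidates in one phase. Except in the last phase, $|B|\ge b-1\ge b/2$. The number $j$ of members of $B$ in the top $k$ is constant during the phase, so the phase has at most $K(|B|,j)\le h(b)$ changes.

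We claim that at least $|B|^2/100$ pairs within $B$ swap during the phase. Let $I\subseteq B$ consist of those in the top $k$ at both ends of the phase, and $O\subseteq B$ of those outside it at both ends. Of the rest, some number $d$ leave and $d$ enter, giving $d^2$ swapped pairs. This proves the claim if $d\ge|B|/10$.

Otherwise, by symmetry, assume $|O|\ge0.4|B|$. Each $x\in O$ stays below all of $I$, and at some moment has at most $j-1=|I|+d-1$ members of $B$ above it. So at most $d-1$ members of $O$ stay above $x$ throughout. The number of swapped pairs in $O$ is therefore at least
$$\binom{|O|}2-|O|(d-1)\ge|O|\,(|O|/2-d)\ge0.04|B|^2.$$

Charge each swapped pair within $B$ to the member that moves up. A candidate receives at most $b$ charges in the first phase in which it belongs to $B$. It visits the top $k$ during that phase, so it overtakes fewer than $k$ candidates afterwards. There are thus at most $m(k+b)$ charges, and each phase but the last makes at least $b^2/400$. ∎

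Our algorithm bisects the line of voters and discards candidates whose status is settled. Write $S_i$ for the top $k$ set of voter $i$. On an interval $I$ of voters, say that $x$ *dominates* $y$ if both end voters, and hence all voters of $I$, prefer $x$ to $y$. Define:

- $U(I)$, the candidates that dominate at least $m-k$ others;
- $O(I)$, the candidates dominated by at least $k$ others;
- $X(I)$, the remaining candidates.

Throughout $I$, the top $k$ set contains $U(I)$ and avoids $O(I)$.

**Lemma 2.** *For any family of intervals with disjoint interiors, $\sum_I|X(I)|\le2K(m,k)$.*

*Proof.* Replace the voters inside each $I=[i,j]$ by the following rankings, for $r=m,\dots,1$. The top $r$ candidates of voter $j$ come first, ordered as by voter $i$, and the others follow, ordered as by voter $j$. Every pair follows voter $i$ for a while and then voter $j$, so the profile remains single crossing.

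When $r$ is the position of $x$ for voter $j$, the candidates above $x$ are exactly its dominators. Hence every candidate outside $O(I)$ visits the top $k$. Refining to adjacent swaps gives $\sum_I(m-k-|O(I)|)\le K(m,k)$. Symmetrically, $\sum_I(k-|U(I)|)\le K(m,k)$. Add the two inequalities. ∎

**Theorem 1.** *Let $K=K(m,k)$. All top $k$ sets, and hence all $k$-approval winners, can be found with*
$$O\bigl(K\log n+K\log m\cdot\min\{m,\log n\}\bigr)$$
*queries.*

*Proof.* Find $S_1$ and $S_n$ by linear-time selection. If two voters have the same top $k$ set, so does everyone between them. So assume $S_1\ne S_n$.

A recursive call receives an interval $[i,j]$ with $S_i\neq S_j$, and a partition $(U,X,O)$ with $U\subseteq U([i,j])$ and $O\subseteq O([i,j])$. Initially $U=O=\emptyset$. The call proceeds as follows.

1. If $j=i+1$, stop. Otherwise let $\ell$ be the middle voter, and find $S_\ell$ by selecting her best $k-|U|$ members of $X$.
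2. If $S_\ell$ equals $S_i$ or $S_j$, continue on the unresolved half with the same partition.
3. Otherwise sort $X$ for voters $i,\ell,j$, and continue on each half $I$ with the partition $(U(I),X(I),O(I))$.

Step 3 has enough information, because $x\in X$ lies in $O(I)$ exactly when it has at least $k-|U|$ dominators in $X$. Indeed, with that many dominators, $x$ is never in the top $k$ on $I$, so all of $U$ dominates it too. Conversely, suppose $x$ has at least $k$ dominators. The best $k$ of them, according to an end voter, each have fewer than $k$ dominators, so they lie in $U\cup X$. The test for $U(I)$ is symmetric.

Consider the calls at one depth, after the first use of step 3. Each carries the set $X(I)$ of the interval at which its partition was last computed. Since step 2 does not branch, these intervals are distinct and have disjoint interiors. By Lemma 2, the sets have total size at most $2K$. Before the first use of step 3 there is one set, of size $m\le2K$.

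Selection therefore costs $O(K)$ per depth and sorting costs $O(K\log m)$ per depth, over $O(\log n)$ depths. Moreover, the recursion has at most $K$ leaves, so step 3 runs at most $K$ times, at cost $O(m\log m)$ each. ∎

For the lower bounds, we hide many boundaries between voter types and keep many candidates exactly tied. Moving any boundary by one voter then decides the election. The next lemma says that each such boundary costs a binary search.

**Lemma 3.** *Let $N$ be a power of two, and fix $q$ disjoint blocks of $N+1$ consecutive voters. Let $P_x$, for $x\in[N]^q$, be single crossing profiles. Suppose that for every $x$ and $e\in[q]$ there are two single crossing profiles with disjoint winner sets, both agreeing with $P_x$ outside voters $x_e$ and $x_e+1$ of block $e$. Then finding a winner takes at least $q(\log N-3)/6$ queries.*

*Proof.* Suppose an algorithm makes at most $Q$ queries. Say that its run on $P_x$ *hits* $e$ if it queries one of the two specified voters. If it does not hit $e$, then with the same coins it gives the same output on the two modified profiles, and errs on at least one. So it hits $e$ with probability at least $1/3$.

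Fix the coins so that, for uniform $x$, the expected number of blocks hit is at least $q/3$. We can encode $x$ by:

- the answers, padded to $Q$ bits;
- $Q$ bits marking the first hit in each block;
- $q$ bits saying which of the two voters each first hit concerns;
- $\log N$ bits for each block that is not hit.

This is a prefix-free code, so $q\log N\le2Q+q+\frac23q\log N$. ∎

In the next three proofs, $N$ is the largest power of two not exceeding $n/(100m^4)$. For $n\ge m^5$ we have $\log N=\Omega(\log n)$.

**Theorem 2.** *For $k\le m/2$ and $n\ge m^5$, finding a $k$-approval winner takes $\Omega(\frac mk h(k)\log n)$ queries.*

*Proof.* First let $k\ge5$, and put $b=\lfloor k/5\rfloor$, $\beta=2b$ and $T=h(b)$. We build a gadget on $2k$ candidates: *contenders* $1,\dots,\beta$, a set $Y$ of $k-\beta$ dummies, and a set $Y'$ of $k$ dummies.

Take a single crossing sequence $R_0,\dots,R_T$ on the contenders whose top $b$ set changes at every step, with $R_0$ the increasing order. The gadget has three parts, in this order.

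1. *Prefix voters* rank the contenders increasingly and approve $\{1,\dots,i\}$, for $i=\beta,\dots,0$.
2. There follow $T$ blocks of $N+1$ voters, each voter approving $b$ contenders. In block $e$, the first $x_e$ voters use $R_{e-1}$ and the rest use $R_e$.
3. *Suffix voters* rank the contenders decreasingly and approve $\{i,\dots,\beta\}$, for $i=\beta+1,\dots,1$.

The dummies keep the number of approvals equal to $k$. Initially all of $Y$ and none of $Y'$ is approved. Whenever the number of approved contenders falls by one, a member of $Y'$ enters. Whenever it rises by one, a member of $Y$ leaves. The total rise and the total fall are both $3b\le k-\beta$. Just before the last voter type, replace all remaining approved members of $Y$ by new members of $Y'$.

Each voter uses the ranking
$$Y'_{\rm in}\succ Y_{\rm in}\succ\text{contenders}\succ Y'_{\rm out}\succ Y_{\rm out},$$
with a fixed internal order on each of $Y$ and $Y'$. Thus $Y$ leaves from its bottom and $Y'$ enters from its top. Every dummy passes the contenders at most once. A member of $Y$ precedes a member of $Y'$ exactly until one of them moves. So the gadget is single crossing for any multiplicities of the types.

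We now tie the contenders. Let $M=T(N+1)$, and let $f(c)\le M$ be the score of contender $c$ in part 2. For each $c$, include:

- $M-f(c)$ prefix voters approving $\{1,\dots,c\}$;
- $f(c)$ prefix voters approving $\{1,\dots,c-1\}$;
- $M$ suffix voters approving $\{c,\dots,\beta\}$.

Every contender now has score $(\beta+1)M$, and the sizes of the three parts do not depend on $x$.

Add $Z$ voters of the very first type and $Z$ of the very last. Contenders gain $2Z$ and dummies gain at most $Z$. So no dummy is ahead of the contenders once $Z\ge\beta M$.

Run $g=\lfloor m/2k\rfloor$ disjoint gadgets one after another. During gadget $i$, rank the gadgets in the order $i,i+1,\dots,g,i-1,\dots,1$, with unused candidates last. Inactive gadgets keep their initial or final internal rankings. This is single crossing.

Take $Z$ as large as $n$ allows, and give the fewer than $2g$ leftover voters the prefix type of the first gadget that approves no contender. Since $M\le m^2N$, we have $Z\ge\beta M+2g$. All contenders of all gadgets are thus tied for first place.

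Moving the boundary in block $e$ by one voter makes the winners either the contenders that $R_{e-1}$ approves and $R_e$ does not, or the reverse, according to the direction. These sets are disjoint. Lemma 3 applies with $q=g\,h(b)$, which is $\Omega(\frac mk h(k))$ by Lemma 1.

For $k<5$, let $q=\lfloor m/3k\rfloor$, and bring $3q$ groups of $k$ candidates to the top in turn. Give each consecutive triple of groups $\ell=\lfloor n/q\rfloor$ voters: $x_e$ for the first group, $\lceil\ell/2\rceil+q$ for the second, and the rest for the third. Leftover voters go to the very last group. The second groups are tied for first place. Moving boundary $x_e$ by one voter either makes its second group the only winners or removes that group from the winners. Lemma 3 gives $\Omega(m\log n)$. ∎

**Theorem 3.** *A Bucklin winner can be found with $O(h(m)\log n\log^2m)$ queries. For $n\ge m^5$, this task takes $\Omega(h(m)\log n)$ queries.*

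*Proof.* For the upper bound, binary search on $k$, using Theorem 1 and $K(m,k)\le h(m)$.

For the lower bound, use one gadget from Theorem 2 with $k=\lfloor m/3\rfloor$. Choose its two large groups of voters, with sizes differing by at most one, so that each contender has $k$-approval score exactly $\lfloor n/2\rfloor$. No dummy has more. The gadget then has $\lfloor n/2\rfloor+\beta M$ voters. The remaining voters, at most $\lfloor n/2\rfloor$ of them, come last and move $k$ unused candidates to the top.

Nobody has a strict majority in the top $k$. After a boundary moves by one voter, exactly the contenders that gain an approval have one, so all Bucklin winners are among them. The two directions give disjoint winner sets. Lemmas 3 and 1 finish the proof. ∎

**Theorem 4.** *For $n\ge m^5$, the query complexity of finding a Borda winner is $\Theta(m^2\log n)$.*

*Proof.* The upper bound is from [DM16]. For the lower bound, take $\beta=m-2$ contenders and two dummies $y,y'$. Let $R_0,\dots,R_T$ reverse the increasing order by $T=\binom\beta2$ adjacent swaps.

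The profile again has three parts. In the first, the contenders are in increasing order, $y'$ is last, and $y$ descends through the contenders. The second consists of blocks for $R_0,\dots,R_T$ as before, with $y\succ y'$ at the bottom. In the third, the contenders are in decreasing order, $y$ is last, and $y'$ rises through the contenders. This is single crossing.

Label a voter of the first or third part by the prefix or suffix of contenders above the moving dummy. A prefix voter and a suffix voter together give each contender $\beta+1$ points, plus one for each of the two labels containing it. So the multiplicities from Theorem 2 tie the contenders, where now $f$ is the Borda score in the second part and $M=2m^3N$. If the parity of $n$ requires it, first add one voter of type $R_0$ to the second part and count her in $f$.

Use the remaining voters as $Z$ copies of $R_0$ before the blocks and $Z$ copies of $R_T$ after them, with the dummies last. This preserves the tie, and gives each contender at least $(m-1)Z$ more points than either dummy. There are at most $2mM$ other voters, and $Z\ge2mM$. So the contenders are tied for first place.

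Moving a boundary by one voter makes one of the two swapped contenders the unique winner, according to the direction. Apply Lemma 3 with $q=T$. ∎

### 3.2 Results: Selection With Few Voters

We now build a profile in which every voter has a large group of candidates, always in the same positions, that she may order freely. The profile comes from a walk on the integers, so we begin with the walk.

A walk takes steps $\pm1$, and *edge $j$* joins $j$ and $j+1$. A *segment* is a sequence of consecutive steps. For a segment, let $E_j$ be the number of its steps across edge $j$, in either direction, and put $D_j=E_{j-1}-E_j$. Call a walk *good* if every segment satisfies
$$E_j>0\ \Longrightarrow\ D_j<0\ \text{ or }\ D_{j+1}>0\qquad\text{for all }j.\tag{1}$$
In words, each edge that is used is used more often than at least one of its neighbours.

Name the edges $-1,0,1,2$ by the letters $1,2,3,4$. The word
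$$W=11\;22\;11\;22\;11\;222\;333\;44\;333\;222\;11\;222\;333\;44\;33\;44\;33\;44$$
describes a walk of 42 steps from $0$ to $2$, with letter counts $(8,13,13,8)$. Reading $W$ backwards has the same effect as exchanging $1\leftrightarrow4$ and $2\leftrightarrow3$.

To *refine* a walk, replace each step $j\to j+1$ by a copy of $W$ from $2j$ to $2j+2$, and each step $j+1\to j$ by that copy traversed backwards. Refinement commutes with reflection of the line. The refinement of a segment has
$$D'_{2j}=5D_j,\qquad D'_{2j+1}=8(D_j+D_{j+1}).\tag{2}$$

**Lemma 4.** *The refinement of a good walk is good.*

*Proof.* By reflection, it suffices to check (1) at an even edge $2j$. Take a segment of the refinement that uses this edge, and write $u',v'$ for its values of $D_{2j},D_{2j+1}$. We must show that $u'<0$ or $v'>0$.

Suppose first that the segment lies within one copy of $W$. If it avoids edge $2j+1$, then $v'>0$. Otherwise the copy belongs to edge $j$, and the segment contains the letters 2 and 3. Each of its maximal stretches of 1s and 2s is then a suffix of $11\,22\,11\,22\,11\,222$, or a prefix or suffix of $222\,11\,222$, up to reversal. Each such stretch has more 2s than 1s, so $u'<0$.

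In all other cases, the segment consists of the refinement of a possibly empty segment $F$, together with a *stub* at each end. A stub is an initial part of the copy belonging to the adjacent step, read outwards from that endpoint of $F$. Let $u,v$ be the values of $D_j,D_{j+1}$ for $F$. By (2),
$$(u',v')=(5u,\;8u+8v)+(p_1,q_1)+(p_2,q_2),$$
where $(p_i,q_i)$ are the contributions of the stubs.

Let $(n_1,n_2,n_3,n_4)$ be the letter counts of a prefix of $W$. Reading through $W$ gives the following table. Stubs on other edges contribute $(0,0)$.

| Type | Edge | Endpoint of $F$ | $(p,q)$ | Properties |
|---|---|---|---|---|
| $A$ | $j-1$ | $j-1$ | $(n_3-n_4,\ n_4)$ | $p\le7$, $q\ge0$; if $q=0$ then $p\le3$ |
| $\bar A$ | $j-1$ | $j$ | $(n_2-n_1,\ n_1)$ | $p\le5$, $q\ge0$; if $q=0$ then $p=0$; if $p=5$ then $q=8$ |
| $B$ | $j$ | $j$ | $(n_1-n_2,\ n_2-n_3)$ | $p\le2$, $q\ge0$; if $q=0$ and edge $2j$ is used then $p=-5$ |
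| $\bar B$ | $j$ | $j+1$ | $(n_4-n_3,\ n_3-n_2)$ | $p\le0$, $q\ge-7$; if edge $2j$ is used then $p<0$ |
| $C$ | $j+1$ | either | $(0,-n_1)$ or $(0,-n_4)$ | $p=0$, $q\ge-8$ |

*Case 1: $F$ stays at vertices $\le j$.* Then $u\ge0$, $v=0$, and both stubs have $q\ge0$. So $v'>0$ unless $u=q_1=q_2=0$. In that event edge $2j$ can only be used by a stub of type $B$, which has $p=-5$. The other stub has $p\le3$, so $u'<0$.

*Case 2: $F$ stays at vertices $\ge j+1$.* Then $u=0$ and both stubs have $p\le0$. Edge $2j$ must be used by a stub of type $\bar B$, so $u'<0$.

*Case 3: $F$ uses edge $j$.* Let $\alpha$ count the stubs of type $A$ or $\bar A$, let $\beta$ count those of type $\bar B$, and let $\gamma$ count those of type $C$. Extend $F$ by those of the two adjacent steps that lie on edges $j\pm1$. Goodness gives $u+\alpha\le-1$ or $v-\gamma\ge1$.

If $u+\alpha\le-1$, then $u'\le5(u+\alpha)+4<0$. So assume $u\ge-\alpha$ and $v-\gamma\ge1$. We have
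$$v'\ge8(u+v-\gamma)-7\beta+\sum_{\text{stubs }A,\bar A}q.\tag{3}$$
We also use parity: $u$ is odd exactly when one endpoint of $F$ is $j$ and the other is not, and likewise for $v$ and $j+1$.

- Let $u\ge0$. If $\beta\le1$, then (3) gives $v'\ge1$. If $\beta=2$, then $\gamma=0$ and $v$ is even, so $v'\ge16-14$.
- Let $u=-1$, so that $\alpha\ge1$ and exactly one endpoint is $j$. If a stub has type $A$, the endpoints are $j-1$ and $j$. Then $\beta=\gamma=0$ and $v$ is even, so $v'\ge8$. Otherwise one stub has type $\bar A$ and the other has $p\le0$. If $u'\ge0$, the first must contribute $(5,8)$, so $v'\ge8-7$.
- Let $u=-2$. Then $\alpha=2$ and $v$ is even, so $v'\ge q_1+q_2\ge0$. If $q_1=q_2=0$, then $u'\le-10+6<0$. ∎

Start with the single step $0\to1$ and refine it $L$ times. The result is a good walk with $42^L$ steps, contained in $(-2^{L+1},2^{L+1})$.

Let $H_L=\sum_j\max|D_j|$, with each maximum taken over the prefixes of this walk. A prefix of a refinement is the refinement of a prefix followed by part of one copy of $W$. So (2) gives $H_{L+1}\le21H_L+O(2^L)$, and hence
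$$H_L=O(21^L).\tag{4}$$

We turn the walk into curves, any two of which cross at most once. Candidates will be grid points, and each voter will prefer the points below her curve to those above it.

**Lemma 5.** *For all integers $L\ge0$ and $t\ge1$, there is a profile with $O(t^2\,21^L)$ candidates and $t\cdot42^L$ voters, and a set of $2t$ consecutive positions, such that the profile remains single crossing however each voter reorders her candidates in those positions.*

*Proof.* **The curves.** Let step $i$ of the walk cross edge $j_i$. Define $z_i(j)$ as the value of $D_j$ for the first $i$ steps, counting step $i$ with weight $\frac12$. Then $\sum_jz_i(j)=0$.

For $i<i'$, the difference $z_{i'}-z_i$ is the vector $D$ of steps $i,\dots,i'$, with both end steps at weight $\frac12$. These weighted counts satisfy (1). Indeed, if an interior step uses edge $j$, apply goodness to the interior steps together with those end steps that do not use edge $j$. If only end steps use edge $j$, then one of its neighbours is unused.

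Moreover, no positive entry of $z_{i'}-z_i$ precedes a negative entry. Otherwise the weighted counts, whose support is an interval, would have a positive local minimum, contrary to (1).

Let $Z_i$ be the piecewise linear function with nodes $Z_i(8tj)=48t\,z_i(j)$. Let $\zeta$ be the piecewise linear function through $(0,0)$, $(2t,-2t)$, $(6t,2t)$ and $(8t,0)$, equal to zero outside $[0,8t]$. For $s\in[t]$, put $\psi_s=\max\{-s,\min\{s,\zeta\}\}$.

The voters are the pairs $\rho=(i,s)$ in lexicographic order. The curve and the *free columns* of voter $\rho$ are
$$g_\rho(x)=Z_i(x)+\psi_s(x-8tj_i),\qquad T_\rho=8tj_i+\{t+1,\dots,3t\}.$$
At integers $x$, the curve takes integer values, and these sum to zero.

**The crossing property.** For $\rho<\rho'$, put $\delta=g_{\rho'}-g_\rho$. We claim that there are no integers $x<x'$ such that
$$\begin{aligned}&\delta(x)\ge0,\text{ with equality only if }x\in T_\rho,\quad\text{and}\\&\delta(x')\le0,\text{ with equality only if }x'\in T_{\rho'}.\end{aligned}\tag{5}$$
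Call the intervals $[8tj,8t(j+1)]$ *cells*.

Suppose the two voters have the same $i$. Then $\delta$ vanishes outside cell $j_i$. It is nonpositive on the left half of that cell, negative on the free columns, and nonnegative on the right half. The first line of (5) puts $x$ in the right half, and then the second line fails.

Suppose $i<i'$. Outside cells $j_i$ and $j_{i'}$, the function $\delta$ is linear on each cell. On either of these two cells, (1) shows that $Z_{i'}-Z_i$ is at most $-24t$ at the left end or at least $24t$ at the right end. The perturbation by the functions $\psi$ has absolute value at most $2t$ and slopes of absolute value at most 2.

If the slope of $Z_{i'}-Z_i$ on such a cell is at least 3, then $\delta$ is strictly increasing there. Otherwise this integer slope is at most 2. Then $Z_{i'}-Z_i$ is at most $-8t$ throughout the cell or at least $8t$ throughout, so $\delta$ has a constant nonzero sign.

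At cell boundaries, $\delta$ is a positive multiple of $z_{i'}-z_i$. It follows that, on the whole real line, no positive value of $\delta$ precedes a negative one. Also, $\delta$ is strictly increasing near any zero in $T_\rho\cup T_{\rho'}$. So (5) would give a positive value just right of $x$ and a negative value just left of $x'$. This proves the claim.

**The profile.** Let $\Gamma(x)=\max_\rho|g_\rho(x)|$. The candidates are the integer points $(x,c)$ with $|x|\le8t\cdot2^{L+1}$ and $|c|\le\Gamma(x)$. By (4), there are $O(t^2\,21^L)$ of them.

For voter $\rho$, call $(x,c)$ *free* if $x\in T_\rho$ and $c=g_\rho(x)$. Call it *preferred* if $c\le g_\rho(x)$ and it is not free, and *rejected* otherwise. There are $2t$ free candidates. Since $\sum_xg_\rho(x)=0$, the number of preferred candidates is the same for all voters.

Maintain a ranking, initially the lexicographic order of the points. For each voter in turn:

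1. Sort the ranking stably into preferred, free and rejected candidates, in that order.
2. Give the voter this ranking, with her free candidates in any order.
3. In the maintained ranking, put the free candidates in reverse lexicographic order.

The choices in step 2 affect no other voter.

Two points of one column never change order. Now take $p=(x,c)$ and $p'=(x',c')$ with $x<x'$. If $p'$ passes $p$ during the turn of $\rho$, then $p$ is not preferred and $p'$ is not rejected. If $p$ passes $p'$ during the turn of a later voter $\rho'$, then $p$ is not rejected and $p'$ is not preferred. Together these imply (5), which is impossible.

So the pair is frozen after the first turn in which it is reversed. Within that turn it changes order only once. The profile is therefore single crossing. ∎

**Corollary 1.** *$h(k)=\Omega(k^{\log42/\log21})=\Omega(k^{1.227})$. Hence, for $k\le m/2$ and $n\ge m^5$, the query complexity of finding a $k$-approval winner is $\Omega(mk^{0.227}\log n)$ and $O(mk^{1/3}\log m\log n)$.*

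*Proof.* Take $t=1$ in Lemma 5, and replace each voter by two, who order the free pair lexicographically and then in reverse. By the same proof, the sequence is single crossing. It has $42^L$ swaps at one position, on $O(21^L)$ candidates. The rest follows from Theorems 1 and 2, Lemma 1, and $h(k)=O(k^{4/3})$ [TT03]. ∎

A matrix $A$ is *totally monotone* if $A[i,p]>A[i,p']$ implies $A[i',p]>A[i',p']$ whenever $i<i'$ and $p<p'$.

**Theorem 5.** *Let $\eta=1/\log84>0.156$ and $\sqrt m\le n\le m^{1.22}$. Finding the candidate in position $\lfloor m/2\rfloor$ for every voter takes*
$$\Omega\bigl(m\,(n^2/m)^{\eta}\bigr)$$
*queries. Finding all row medians of an $n\times m$ totally monotone matrix requires reading as many entries. For $m=n$, both bounds are $\Omega(n^{1.156})$.*

*Proof.* Let $L$ be the largest integer with $84^L\le n^2/m$, and let $t=\lfloor\varepsilon\sqrt{m/21^L}\rfloor$ for a small constant $\varepsilon>0$. Since $n\le m^{1.22}$, we have $21^L\le m^{0.99}$, so $t\ge1$ for large $m$. Lemma 5 gives a profile with at most $m/2$ candidates, and with
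$$t\cdot42^L\le\sqrt m\cdot84^{L/2}\le n$$
voters. Append voters with the final maintained ranking. Add fixed candidates at the top and bottom so that the $t$th free position is $\lfloor m/2\rfloor$.

Fix any order of the free candidates. Take an original voter $\rho$ and one of her $2t-1$ free candidates $p$ outside position $\lfloor m/2\rfloor$. Moving $p$ to the other side of that position, within the free group, gives a single crossing profile with a different correct output. Only queries to $\rho$ involving $p$ distinguish the two profiles. So, on the fixed profile, the algorithm makes such a query with probability at least $1/3$.

One query serves at most two pairs $(\rho,p)$. The expected number of queries is thus at least
$$t\cdot42^L(2t-1)/6=\Omega(m\,2^L)=\Omega\bigl(m(n^2/m)^\eta\bigr).$$

For matrices, order the columns by the initial ranking, and let the entries be positions. This matrix is totally monotone. Each move above is realized by changing the single entry $A[\rho,p]$ to a suitable half-integer, and the matrix remains totally monotone. Each such entry must therefore be read with probability at least $1/3$. ∎

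## 4 Conclusions and Future Work

With a known single crossing order and random access, the cost of a decision depends strongly on the rule. In large electorates, plurality costs one binary search per candidate and Borda costs one per pair, up to constant factors. The costs of Bucklin, and of $k$-approval for $k\le m/2$, are governed by the number of halving pseudolines.

We have not determined the growth of $h$. By Theorems 1 and 2, doing so is equivalent to determining the query complexity of $k$-approval in large electorates. For row medians, the exponent remains between $1.156$ and $6/5$. A refinement rule that preserved goodness and multiplied the number of steps by 16 and $H_L$ by 8, in place of 42 and 21, would close both gaps in the exponent.

Our selection bound does not cover Monge matrices or linear utilities. Those cases may be much easier, since Gu [Gu26] has announced that the halving exponent for straight lines is one.
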